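# Steered Preference Optimization: Sample-Efficient RLHF Requires Exploring Outside the Policy Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploratory Preference Optimization (XPO; Xie et al., 2024) explores by changing the training objective and then sampling from the trained model. We ask whether this way of exploring loses anything statistically. It does, even when only a linear last layer is trained. With a binary vocabulary, every learner that samples its responses from the policy class needs $\exp(\Omega(\beta^{-1/2}))$ samples, where $\beta$ is the KL-regularization parameter. With a large vocabulary it needs $\exp(\Omega(1/\beta))$ samples, even if it may assemble each $H$-token response from $H-1$ separately chosen segments.

We then give a decoding rule that removes the barrier. It makes one forward pass, with no lookahead or resets, and works in any deterministic contextual MDP with unknown dynamics. For $d$-dimensional log-linear policies and bounded rewards, realizability alone gives an $\varepsilon$-optimal policy from $\tilde O(d^2/(\beta\min\{\beta,\varepsilon\}))$ preference labels and polynomially many episodes. For classes of polynomial size and constant accuracy, the bound is $\tilde O(d/\beta^2)$, and we prove that this is optimal up to logarithms.

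## 1 Introduction

An attractive feature of XPO is that all of its exploration happens in training. A bonus in the DPO loss selects a policy from a class $\Pi$, and ordinary sampling does the rest. The resulting guarantee scales with the trajectory-level coverability of $\Pi$, or with its Sequential Extrapolation Coefficient (SEC).

The running example of Xie et al. (2024) is the class of log-linear next-token policies. They bound its SEC by the dimension under the additional assumption that the MDP is linear. Without that assumption there is reason for concern. Their implicit $Q^\star$-approximation identity shows that a preference depends on a model only through *sums* of token-level errors. An error at one token can be cancelled later, and it might be cancelled along every response that the class is likely to produce.

*Is it enough to choose which policy to sample from? If not, how much control over individual tokens does exploration need?*

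### 1.1 Contributions

- **Choosing the policy is not enough (Theorem 2.1).** No bonus, posterior sampling scheme or selection among sampled responses is sample-efficient for log-linear policies. For large vocabularies, the learner may have to intervene at every token.
- **One steered pass is enough (Theorem 3.1).** Our algorithm keeps the protocol of XPO: unknown dynamics, a fresh prompt in each episode, and two responses per prompt. It needs no coverage, coverability or Bellman completeness.
- **The price is $d/\beta^2$ (Theorem 3.2).** No learner can improve on this, even if it knows the dynamics and may query arbitrary responses.

**Technical highlights.** The main tool is a preservation principle. Suppose that an ensemble of policies disagrees about a partial response by roughly $\beta/\sqrt d$. Then, whatever states come next, greedy decoding retains this disagreement until the response ends. The same inequality shows that if such disagreement rarely arises, the ensemble is concentrated in KL divergence.

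**Closest work.** Foster, Mhammedi and Rohatgi (2025) prove that training-time exploration is *computationally* insufficient for sequence-level linear softmax policies, a class for which XPO is statistically efficient. Our separation is information-theoretic. They also show that MDPs with linear $Q^\star_\beta$ are learnable given resets to intermediate states. For deterministic dynamics, we show that resets are statistically unnecessary. To our knowledge, both conclusions are new.

### 1.2 Paper Organization

Section 2 gives the setting and the separation. Section 3 presents the algorithm and its guarantees. Related work and all proofs are in the appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\sigma(x)=1/(1+e^{-x})$ and $x_+=\max\{x,0\}$. The Euclidean norm is $|\cdot|$.

## 2 Background

### 2.1 Reinforcement Learning from Human Feedback

A deterministic contextual MDP (DCMDP) has horizon $H$, a finite action set, a random initial state $s_1\sim\rho$, and deterministic transitions. Every trajectory $\tau$ has total reward $r(\tau)\in[0,R]$. The *token-level MDP* is the special case in which the state is the prompt followed by the tokens so far.

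Fix $\beta\in(0,1]$ and a reference policy $\pi_{\rm ref}$ with full support. Define the implicit rewards and the objective by
$$A_\pi(s,a)=\beta\log\frac{\pi(a\mid s)}{\pi_{\rm ref}(a\mid s)},\qquad A_\pi(\tau)=\sum_{h=1}^H A_\pi(s_h,a_h),\qquad J(\pi)=\mathbb E_\pi[r(\tau)-A_\pi(\tau)].$$
Let $\pi^\star$ maximize $J$, let $V^\star$ be its regularized value function, and set $\mathrm{Sub}(\pi)=J(\pi^\star)-J(\pi)$. The implicit $Q^\star$-approximation lemma of Xie et al. (2024), which extends Rafailov et al. (2024), states that every feasible trajectory of a DCMDP satisfies
$$A_{\pi^\star}(\tau)=r(\tau)-V^\star(s_1).\tag{1}$$
Writing $P_\pi$ for the trajectory law of $\pi$, it follows that
$$\mathrm{Sub}(\pi)=\beta\,\mathrm{KL}(P_\pi\|P_{\pi^\star}).\tag{2}$$
Conversely, any full-support policy $\pi$ is optimal for the reward $A_\pi(\tau)+b(s_1)$, whatever the offset $b$.

A *log-linear class* consists of the policies
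$$\pi_\theta(a\mid s)\propto\pi_{\rm ref}(a\mid s)\exp(\langle\theta,\phi(s,a)\rangle/\beta),\qquad\theta\in\Theta\subset\mathbb R^d,$$
where the features are known, $|\phi|\le1$ and $|\theta|\le B$.

### 2.2 Online Feedback

In each episode the learner receives $s_1\sim\rho$ and generates two trajectories $\tau,\tilde\tau$ from it. It sees a state only upon reaching it. It may then request a Bradley–Terry label $y\in\{\pm1\}$, which has probability $\sigma(y(r(\tau)-r(\tilde\tau)))$. We count labels and episodes separately.

### 2.3 The Necessity of Steering

Call a response **$k$-spliced** if it is generated in at most $k$ consecutive segments. Each segment is either one freely chosen token or a run sampled from one policy in $\Pi$. Policies and boundaries may be chosen adaptively.

A **$(k,T)$-learner** generates at most $T$ such responses and requests at most $T$ labels on pairs of them. It proposes at most $T+1$ policies, which need not lie in $\Pi$. Its computation is unrestricted. When $\pi_{\rm ref}\in\Pi$, XPO is a learner with $k=1$, for every choice of its optimism parameter. Roll-in/roll-out schemes have constant $k$, and $k=H$ allows arbitrary decoding.

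**Theorem 2.1 (Necessity of steering).** Each part below concerns a known token-level MDP with one prompt and a log-linear class $\Pi$ with convex $\Theta\ni0$. For every learner of the stated type, there is a reward with $\pi^\star\in\Pi$ for which the conclusion holds with probability at least $1/2$.

**(a)** Let $d$ be sufficiently large and $\beta=d^{-2}$. There is a class with two tokens, $H=d+d^2$, $B=\sqrt d$, $R=18$ and $\sup_{\pi\in\Pi,\tau}|A_\pi(\tau)|\le9$ with the following property. If $T\le e^{d/20}$, all proposals of a $(1,T)$-learner have $\mathrm{Sub}\ge1/4$.

**(b)** Let $\beta$ be sufficiently small and $2\le H\le e^{1/(100\beta)}$. There is a class with $e^{O(1/\beta)}$ tokens, $d=O(H^2/\beta)$, $B=1$ and $R=4$ with the following property. If $T\le e^{1/(100\beta)}$, all proposals of an $(H-1,T)$-learner have $\mathrm{Sub}\ge1/50$.

In part (a), the model writes a guess for $\theta^\star$ and then checks it bit by bit. Every policy approves its own guess. Along an approved guess, the checks cancel the information carried by the guess, so the reward reveals only whether it was exactly right.

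Part (a) satisfies the realizability and bounded density ratio assumptions of XPO with absolute constants. Its hard rewards come from $2^d$ policies. The guarantee of Xie et al. therefore forces the SEC of that subclass to be $e^{\Omega(d)}$ at a time horizon $e^{\Theta(d)}$.

## 3 Steered Preference Optimization

### 3.1 The Algorithm

Let $\Pi$ be finite, and write $f_\pi(s,a,b)=A_\pi(s,a)-A_\pi(s,b)$ for the logit differences. When the subscript $\pi$ is omitted, as in $A(s,a)$ or $f(z)$, we mean the vector indexed by $\Pi$.

The algorithm maintains a distribution $w$ on $\Pi$ and works with a subset $W$ that has no outliers. For $X\in\mathbb R^\Pi$, let $\|X\|$ be the standard deviation of $X_\pi$ under $\pi\sim w(\cdot\mid W)$. This is a Hilbert seminorm.

**Definition 3.1 (Core).** A set $W\subset\operatorname{supp}w$ is a $(K,\xi)$-*core* of $w$ if $w(W)\ge1/2$ and, for every triple $z=(s,a,b)$,
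$$\max_{\pi,\pi'\in W}(f_\pi(z)-f_{\pi'}(z))^2\le K\|f(z)\|^2+\xi^2.\tag{3}$$

Let $F\ge1$ bound all the $|f_\pi|$. Given $K\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/4)$, set
$$\gamma=\min\{\beta,\varepsilon\},\qquad \xi^2=\frac{\beta\gamma}{64H},\qquad \eta^2=\frac{\beta\gamma}{64K},\qquad L=\log\frac{|\Pi|}{\delta},$$
$$\kappa=\frac{e^{-R}\eta^2}{384},\qquad \omega=\frac{\eta^2}{128H^2F^2},\qquad M=\Big\lceil\frac{L}{\min\{\kappa,\omega\}}\Big\rceil+1,\qquad n_0=\Big\lceil\frac{8HF}{\varepsilon}\log\frac M\delta\Big\rceil.$$

**Algorithm 1 (One episode).** The inputs are $w$, a core $W$, and a policy $\bar\pi\in W$.

1. Receive $s_1$, sample $\tilde\tau\sim\pi_{\rm ref}$, and set $D_1=-A(\tilde\tau)$. Steering starts on if $\|D_1\|\ge\eta$, and off otherwise.
2. For $h=1,\dots,H$:
   - Let $a^\circ$ maximize $\|D_h+A(s_h,a)\|$. If the maximum is at least $\eta$, turn steering on for the rest of the episode.
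   - Play $a_h=a^\circ$ if steering is on. Otherwise sample $a_h\sim\bar\pi(\cdot\mid s_h)$.
   - Set $D_{h+1}=D_h+A(s_h,a_h)$.
3. Return $(\tau,\tilde\tau)$ and $D=D_{H+1}=A(\tau)-A(\tilde\tau)$. The episode is *steered* if steering is on.

**Algorithm 2 (SteerPO).** Start with uniform $w$, an empty list and a counter $C=0$. Repeat the following until $C>L$ or no mass remains.

1. Choose a $(K,\xi)$-core $W$ of $w$ and any $\bar\pi\in W$. Run Algorithm 1 until an episode is steered, for at most $n_0$ episodes.
2. Perform the first applicable update.
   - *Retire.* If no episode was steered, append $\bar\pi$ to the list, condition $w$ on $\Pi\setminus W$, and add $\log2$ to $C$.
   - *Prune.* If the steered episode has $w\{\pi:|D_\pi|>R\}\ge\omega$, condition $w$ on $\{|D_\pi|\le R\}$ and add $\omega$ to $C$.
   - *Label.* Request $y$ for the steered episode, update $w(\pi)\propto w(\pi)\,\sigma(yD_\pi)^{1/2}$, and add $\kappa$ to $C$.

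Then select from the list $\pi_1,\dots,\pi_m$, returning any policy in $\Pi$ if it is empty. Let $\nu$ be the uniform trajectory-level mixture of the list, and let $\bar D_\pi(\tau,\tau')$ be $A_\pi(\tau)-A_\pi(\tau')$ clipped to $[-R,R]$.

3. Label $n=\lceil96me^RL/(\beta\varepsilon)\rceil$ pairs whose responses are independent draws from $\nu$ given a fresh prompt. Let $\tilde\pi\in\Pi$ maximize the likelihood $\prod\sigma(y\bar D_\pi)$.
4. Using unlabeled episodes, estimate each score
$$S_j=\mathbb E_{\tau\sim\pi_j,\ \tau'\sim\nu}\big[\bar D_{\tilde\pi}(\tau,\tau')-A_{\pi_j}(\tau)\big]$$
within $\varepsilon/4$, with total failure probability $\delta$. Return the policy with the largest estimate.

**Motivation.** The label update is exponential weighting with the DPO loss. Progress requires a pair on which the weighted policies predict different reward gaps, and $\|D\|$ measures this. There is no optimism bonus. Instead, a core that agrees with itself is set aside, and the search continues among the remaining policies.

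### 3.2 Theoretical Guarantees

**Assumption 3.1.** We have $\pi^\star\in\Pi$, and $|f_\pi(z)|\le F$ for all $\pi\in\Pi$ and all $z$.

**Theorem 3.1 (Sample complexity of SteerPO).** Suppose that Assumption 3.1 holds and that every distribution on $\Pi$ has a $(K,\xi)$-core. In any DCMDP, with probability at least $1-4\delta$, SteerPO returns $\hat\pi\in\Pi$ with $\mathrm{Sub}(\hat\pi)\le5\varepsilon$. It uses
$$O\!\left(e^R\left[\frac{KL}{\beta\min\{\beta,\varepsilon\}}+\frac{L^2}{\beta\varepsilon}\right]\right)$$
labels and $\mathrm{poly}(K,L,H,F,e^R,1/\beta,1/\varepsilon)$ episodes.

The parameter $K$ depends only on the next-token logits. It involves neither the dynamics nor the prompt distribution.

To bound it, let $d_E\ge1$ bound the $\xi$-eluder dimension of $\{f_\pi\}$ (Russo and Van Roy, 2013). This is the greatest length of a sequence $z_1,z_2,\dots$ such that, for some $t\ge\xi$, each $i$ admits $\pi,\pi'$ with
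$$\sum_{j<i}(f_\pi-f_{\pi'})^2(z_j)\le t^2\qquad\text{and}\qquad|f_\pi-f_{\pi'}|(z_i)>t.$$

**Proposition 3.1 (Existence of cores).** Every distribution on $\Pi$ has a $(K,\xi)$-core with $K=32d_E^2\lceil\log_2(2F/\xi)\rceil$. For log-linear classes, one can take $K=O(d\log(2+B/\xi))$.

**Corollary 3.1.** For any realizable log-linear class, finite or not, an $\varepsilon$-optimal policy can be learned with probability $1-\delta$ from
$$\tilde O\big(e^Rd^2/(\beta\min\{\beta,\varepsilon\})\big)$$
labels and $\mathrm{poly}(d,B,H,e^R,1/\beta,1/\varepsilon,\log(1/\delta))$ episodes. Here $\tilde O$ hides factors polynomial in $R$ and $\log(2+dBH/(\beta\varepsilon\delta))$.

On the class of Theorem 2.1(a), for example, $\tilde O(d^6)$ labels suffice for constant accuracy, whereas XPO needs $e^{\Omega(d)}$.

For bandits, the fast rate under KL regularization scales as $1/(\beta\varepsilon)$ (Zhao et al., 2025). Our bound contains a further $1/\beta^2$, which cannot be removed.

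**Theorem 3.2 (Lower bound for all learners).** There is an absolute constant $c>0$ with the following property. Let $N=\lceil d/\beta^2\rceil\ge2$, and suppose that $\log N\le cd$ and $\beta\log^2N\le c$. There is a known token-level MDP with one prompt and $H=\lceil\log N\rceil$, and a log-linear class of size $N$ with $B=1$, such that every learner using at most
$$\frac{c\,d}{\beta^2\log^3N}$$
labels has $\mathrm{Sub}\ge1/50$ with probability at least $1/2$, for some realizable reward with $R=4$.

On this class, Theorem 3.1 gives $\tilde O(d/\beta^2)$ labels at constant accuracy, matching the lower bound in both $d$ and $\beta$.

**Remark (Limitations).** These results are statistical: SteerPO maintains weights over $\Pi$ and is not computationally efficient. We have not tried to remove the factor $e^R$. For the full parameter ball, a factor of $d$ separates our upper and lower bounds.

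### 3.3 Proof Sketch for Theorem 3.1

Suppose that $\|D_h\|\ge\eta$. If two actions have $\|A(s_h,a)-A(s_h,b)\|>2\eta$, the triangle inequality shows that one of them keeps the norm above $\eta$.

Otherwise, (3) puts all logits in the core within $\beta$ of one another. The increment $A(s_h,a)$ then splits into a centered term of variance $v$ and a normalization term of seminorm $O(\sqrt K\,v/\beta)$. The first raises the expected squared norm by $v$. At level $\eta$, the second lowers it by only $O(\eta\sqrt K\,v/\beta)$. The gain dominates when $\eta\lesssim\beta/\sqrt K$, so every steered episode ends in disagreement.

In an unsteered episode the norm stays below $\eta$. The same drift inequality then bounds the accumulated variance, and hence the KL divergence within the core. Finally, each update raises the weight of $\pi^\star$, in the sense of a supermartingale bound, until a core containing it is retired.

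## 4 Discussion

A policy class serves two purposes in XPO: it represents the optimal policy, and it generates the data. Log-linear classes can serve the first purpose perfectly and still fail at the second. Their logits nevertheless contain enough information to construct informative responses one token at a time.

The main open question is whether the guarantee of Corollary 3.1 can be achieved in polynomial time without resets. It would also be useful to know how many segments are necessary when the vocabulary is binary.

## A Related Work

**Exploration from trajectory feedback.** Chen et al. (2025) give guarantees under state-action coverability. They also use cancellation between rewards to separate outcome feedback from per-step feedback. Our separation holds the feedback fixed and varies how responses are generated. Rege (2026) separates modes of access to an unknown generator, whereas our lower bounds give the learner the reference policy in full.

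**Linear value functions.** Without regularization, linear $Q^\star$ is tractable when transitions are deterministic and per-step rewards are noiseless (Wen and Van Roy, 2013). With noisy rewards it is exponentially hard, even given a simulator (Weisz et al., 2021, 2022). Recent efficient algorithms for deterministic dynamics assume linearity of every $Q^\pi$ (Ke et al., 2026) or Bellman completeness (Mhammedi et al., 2026). The reset-based result of Foster et al. (2025) covers stochastic dynamics and controls computation through token-level coverage. Ours does neither.

**Techniques.** Choosing queries by ensemble disagreement goes back to Seung et al. (1992). Dwaracherla et al. (2024) apply it to select among sampled responses. The use of regularization to make downstream errors second order appears in Grill et al. (2019) and Foster et al. (2025). Our linear cores adapt the outlier removal of Blum et al. (1998) and Dunagan and Vempala (2004), and the square-root likelihood argument follows Zhang (2006). Appendix D.2 adapts the nearly orthogonal action features of Weisz et al. (2021). The new ingredient there is the use of the KL cost of rare tokens to keep the feature scale from decaying.

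## B Technical Tools

Let $\mathrm{aff}(x,x')=\sum_{y=\pm1}\sqrt{\sigma(yx)\sigma(yx')}$.

**Lemma B.1.** If $x,x'\in[-R,R]$, then $1-\mathrm{aff}(x,x')\ge e^{-R}(x-x')^2/48$.

*Proof.* Put $g=\arcsin\sqrt\sigma$. Then $\mathrm{aff}(x,x')=\cos(g(x)-g(x'))$, and $g'=\frac12\sqrt{\sigma(1-\sigma)}\ge e^{-R/2}/4$ on $[-R,R]$. Now use $1-\cos t\ge t^2/3$ for $|t|\le\pi/2$. ∎

Since $\mathbb E_{a\sim\pi_{\rm ref}}e^{A_\pi(s,a)/\beta}=1$, we have $\min_aA_\pi(s,a)\le0\le\max_aA_\pi(s,a)$. Assumption 3.1 therefore gives $|A_\pi(s,a)|\le F$.

## C Proof of Theorem 3.1

### C.1 The One-Step Inequality

Fix $w$, a core $W$ and $\bar\pi\in W$. Put $\zeta=\xi^2/K=\eta^2/H$. Call a state $s$ *calm* if $\|f(s,a,b)\|\le2\eta$ for all $a,b$. With $p=\bar\pi(\cdot\mid s)$, define
$$v(s)=\tfrac12\mathbb E_{a,b\sim p}\|f(s,a,b)\|^2,\qquad k_\pi(s)=\beta\,\mathrm{KL}(p\,\|\,\pi(\cdot\mid s)).$$

**Lemma C.1.** Let $s$ be calm.

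1. For every $\pi\in W$, we have $k_\pi(s)\le K(v(s)+\zeta)/\beta$.
2. For every $D\in\mathbb R^\Pi$,
$$\mathbb E_{a\sim p}\|D+A(s,a)\|^2\ge\min\{\|D\|^2,\eta^2\}+\tfrac12(v(s)-\zeta).$$

*Proof.* We suppress $s$. For $\pi\in W$, let $x_\pi(a)=\mathbb E_{b\sim p}[f_\pi(a,b)-f_{\bar\pi}(a,b)]$. Then
$$\mathbb E_px_\pi=0,\qquad A_\pi(a)=A_{\bar\pi}(a)+x_\pi(a)-k_\pi,\qquad \mathbb E_{a\sim p}\|x(a)\|^2=v.\tag{4}$$
Normalization of $\pi$ gives $k_\pi=\beta\log\mathbb E_pe^{x_\pi/\beta}$. By (3) and calmness,
$$x_\pi(a)^2\le4K\eta^2+\xi^2\le\beta^2,\qquad \mathbb E_px_\pi^2=\tfrac12\mathbb E_{a,b\sim p}(f_\pi-f_{\bar\pi})^2\le K(v+\zeta).\tag{5}$$

The function $\psi(u)=e^u-1-u$ has $|\psi'(u)|\le2|u|$ on $[-1,1]$. Hence $|\psi(u)-\psi(u')|\le|u-u'|(|u|+|u'|)$ on that interval. Also, $\mathbb E_pe^{x_\pi/\beta}=1+\mathbb E_p\psi(x_\pi/\beta)\ge1$, and $\log$ is 1-Lipschitz on $[1,\infty)$. Therefore
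$$|k_\pi-k_{\pi'}|\le\beta^{-1}\,\mathbb E_p\big[|x_\pi-x_{\pi'}|\,(|x_\pi|+|x_{\pi'}|)\big].\tag{6}$$
Taking $\pi'=\bar\pi$ and using (5) proves the first claim.

For general $\pi,\pi'\in W$, Cauchy–Schwarz in (6) gives
$$(k_\pi-k_{\pi'})^2\le4K(v+\zeta)\beta^{-2}\,\mathbb E_p(x_\pi-x_{\pi'})^2.$$
Averaging over independent $\pi,\pi'\sim w(\cdot\mid W)$ yields $\|k\|\le2\sqrt K(v+\zeta)/\beta$. With $t=\min\{\|D\|,\eta\}$, (4) now gives
$$\mathbb E_p\|D+A(a)\|^2=\|D-k\|^2+v\ge t^2-2t\|k\|+v.$$
Since $\eta\le\beta/(8\sqrt K)$, we have $2t\|k\|\le(v+\zeta)/2$. ∎

### C.2 Disagreement or a Certificate

**Lemma C.2 (Preservation).** Every steered episode has $\|D\|^2\ge\eta^2/2$.

*Proof.* Let $Y_h=\min\{\|D_h\|^2,\eta^2\}$. In a steered episode, $Y_h=\eta^2$ either initially or just after the first steered step.

Consider any subsequent step. If the state is not calm, the triangle inequality gives $\max_a\|D_h+A(s_h,a)\|>\eta$, so $Y_{h+1}=\eta^2$. If it is calm, Lemma C.1 gives $Y_{h+1}\ge Y_h-\zeta/2$. The total loss is at most $H\zeta/2=\eta^2/2$. ∎

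**Lemma C.3 (Certificate).** Let $q$ be the probability that an episode is steered. If $\pi^\star\in W$, then $\mathrm{Sub}(\bar\pi)\le\gamma/16+2HFq$.

*Proof.* Let $U$ be the first step at which steering is on, with $U=H+1$ if there is none. The event $\{h<U\}$ is determined before $a_h$ is drawn.

On this event, $\|D_h\|<\eta$ and $\|D_h+A(s_h,a)\|<\eta$ for every $a$. Thus $s_h$ is calm. By Lemma C.1, the conditional expectation of $\|D_{h+1}\|^2-\|D_h\|^2$ is at least $(v(s_h)-\zeta)/2$. These increments, summed over $h<U$, total at most $\eta^2$. Hence
$$\mathbb E\sum_{h<U}(v(s_h)+\zeta)\le2\eta^2+2H\zeta=4\eta^2.$$

For the analysis, continue the trajectory with $\bar\pi$ from step $U$ onward, so that it has law $P_{\bar\pi}$. By (2) and the chain rule, $\mathrm{Sub}(\bar\pi)=\mathbb E\sum_hk_{\pi^\star}(s_h)$. By Lemma C.1, the steps before $U$ contribute at most $4K\eta^2/\beta=\gamma/16$. Since $k_{\pi^\star}\le2F$ everywhere, the others contribute at most $2HFq$. ∎

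### C.3 The List Contains a Good Policy

The counter limits the loop to $M$ iterations, $L/\kappa+1$ labels and $m\le2L+1$ retirements.

Let $Z=e^C/w(\pi^\star)$ until a core containing $\pi^\star$ is retired, and let $Z=0$ afterwards. We show that $Z$ is a supermartingale across iterations.

*Retire.* If $\pi^\star\in W$, then $Z$ drops to zero. Otherwise $w(\pi^\star)$ at least doubles, and $e^C$ doubles.

*Prune.* By (1), $D_{\pi^\star}=r(\tau)-r(\tilde\tau)\in[-R,R]$. So $\pi^\star$ survives, and $Z$ is multiplied by at most $(1-\omega)e^\omega\le1$.

*Label.* Lemma C.2 gives
$$\mathbb E_{\pi\sim w}(D_\pi-D_{\pi^\star})^2\ge w(W)\|D\|^2\ge\eta^2/4.$$
Policies with $|D_\pi|>R$ contribute at most $\omega(4HF)^2=\eta^2/8$ to this expectation. Lemma B.1, applied to the others, gives $\mathbb E_w\,\mathrm{aff}(D_\pi,D_{\pi^\star})\le1-\kappa$. If $w'$ denotes the updated weights, then
$$\mathbb E_y\frac{w(\pi^\star)}{w'(\pi^\star)}=\mathbb E_y\sum_\pi w(\pi)\sqrt{\frac{\sigma(yD_\pi)}{\sigma(yD_{\pi^\star})}}=\mathbb E_w\,\mathrm{aff}(D_\pi,D_{\pi^\star})\le e^{-\kappa}.$$

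Initially $Z=|\Pi|$. By Ville's inequality, $Z\le e^L$ throughout with probability at least $1-\delta$. On this event a core containing $\pi^\star$ is retired, since otherwise the loop would end with $Z\ge e^C>e^L$.

An iteration with $q>\varepsilon/(8HF)$ ends in retirement with probability at most $(1-q)^{n_0}\le\delta/M$. By a union bound and Lemma C.3, with probability at least $1-2\delta$ the list contains a policy $\pi_i$ with $\mathrm{Sub}(\pi_i)\le\varepsilon/2$.

### C.4 Selection

Let $h_\pi=1-\mathbb E\,\mathrm{aff}(\bar D_\pi,\bar D_{\pi^\star})$, where the pair is drawn as in Step 3. The square root of the likelihood ratio of $\pi$ to $\pi^\star$ has expectation at most $e^{-nh_\pi}$. By Markov's inequality and a union bound, $h_{\tilde\pi}\le L/n$ with probability at least $1-\delta$.

Define $u(\tau)=\mathbb E_{\tau'\sim\nu\mid s_1}[\bar D_{\tilde\pi}(\tau,\tau')-r(\tau)+r(\tau')]$. Lemma B.1 and Jensen's inequality give
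$$\mathbb E_\nu u^2\le48e^RL/n\le\beta\varepsilon/(2m).$$
The scores satisfy $S_j=J(\pi_j)-\mathbb E_\nu r+\mathbb E_{\pi_j}u$. Their integrands are bounded by $3HF$, so Hoeffding's inequality implements Step 4 with $O(m(HF/\varepsilon)^2\log(m/\delta))$ episodes.

Suppose that the selected index is $j\ne i$, and write $G_l=\mathrm{Sub}(\pi_l)$. Then
$$G_j\le G_i+\varepsilon/2+|\mathbb E_{\pi_j}u-\mathbb E_{\pi_i}u|.$$
Let $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is at most $\mathrm{KL}(P\|Q)$. The triangle inequality through $P_{\pi^\star}$ and (2) give $\mathsf H^2(P_{\pi_i},P_{\pi_j})\le2(G_i+G_j)/\beta$. By Cauchy–Schwarz,
$$|\mathbb E_{\pi_j}u-\mathbb E_{\pi_i}u|^2\le\mathsf H^2(P_{\pi_i},P_{\pi_j})\cdot2m\,\mathbb E_\nu u^2\le2\varepsilon(G_i+G_j).$$
The square root of the right side is at most $\varepsilon+(G_i+G_j)/2$. Thus $G_j\le3G_i+3\varepsilon\le5\varepsilon$.

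The total failure probability is at most $4\delta$, and there are at most $L/\kappa+1+n$ labels. The episodes number at most $Mn_0+n$, plus those of Step 4. This proves Theorem 3.1. ∎

### C.5 Proofs of Proposition 3.1 and Corollary 3.1

**General classes.** Start with $W=\operatorname{supp}w$. While (3) fails at some $z$, let $\Delta\in(\xi,2F]$ be the range of $f(z)$ over $W$. Delete the policies whose value is more than $\Delta/(4\sqrt{d_E})$ from its mean under $w(\cdot\mid W)$. By Chebyshev's inequality, this removes mass at most $16d_E/K$.

Group the steps by the interval $(t,2t]$ containing $\Delta$, where $t=2^j\xi$. After a step in this group, the range at its point $z$ is at most $t/\sqrt{d_E}$. Before the step, two surviving policies differ there by more than $t$. So $d_E+1$ steps in one group would form an eluder sequence, which is impossible. There are therefore at most $d_E\lceil\log_2(2F/\xi)\rceil$ steps, and they remove mass at most $1/2$.

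**Log-linear classes.** Put $\lambda=\xi^2/(4K)$. Let $\theta_W$ be the mean parameter under $w(\cdot\mid W)$, and let
$$\Sigma_W=\lambda I+\sum_{\theta\in W}w(\theta)(\theta-\theta_W)(\theta-\theta_W)^\top.$$
While some $\theta\in W$ has $(\theta-\theta_W)^\top\Sigma_W^{-1}(\theta-\theta_W)>K/4$, delete it.

Recentering only decreases the matrix. By the matrix determinant lemma, each deletion lowers $\log\det\Sigma_W$ by at least $Kw(\theta)/4$. The total decrease is at most $d\log(1+B^2/(d\lambda))$. So at most half the mass is deleted when $K\ge8d\log(1+4KB^2/(d\xi^2))$, and some $K=O(d\log(2+B/\xi))$ satisfies this.

At termination, any $\theta,\theta'\in W$ and any $|g|\le2$ satisfy
$$\langle\theta-\theta',g\rangle^2\le Kg^\top\Sigma_Wg\le K\operatorname{Var}_{w(\cdot\mid W)}\langle\cdot,g\rangle+\xi^2.$$
Taking $g=\phi(s,a)-\phi(s,b)$ gives (3). ∎

**Corollary 3.1.** Run SteerPO on an $\iota$-net of $\Theta$ of size at most $(1+2B/\iota)^d$, with reward bound $R+1$ and $F=\max\{1,2B\}$. Let $\theta^\circ$ be a net point within $\iota$ of $\theta^\star$.

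The map $\theta\mapsto A_{\pi_\theta}(\tau)$ is $2H$-Lipschitz. So the reward $r^\circ(\tau)=A_{\pi_{\theta^\circ}}(\tau)+V^\star(s_1)+2H\iota$ satisfies $0\le r^\circ-r\le4H\iota$. Its optimal policy is $\pi_{\theta^\circ}$, so Theorem 3.1 applies to it.

Replacing $r^\circ$ by $r$ changes each label probability by at most $H\iota$ and each suboptimality by at most $4H\iota$. Choose $\iota\le\min\{\varepsilon,\delta/n_{\rm lab}\}/(4H)$, where $n_{\rm lab}$ is the label budget. An inverse-polynomial choice exists because $n_{\rm lab}$ is polylogarithmic in $1/\iota$. Coupling the two runs and rescaling $\varepsilon$ and $\delta$ finishes the proof. ∎

## D Proofs of the Lower Bounds

Each proof compares the real interaction with a *null run*, in which all labels are fair coins. The null run is independent of the true parameter. We abbreviate $A_{\pi_\theta}$ to $A_\theta$.

### D.1 Proof of Theorem 2.1(a)

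**Construction.** Let $\Theta=[-1,1]^d$. The first $d$ tokens form a guess $g\in\{\pm1\}^d$. At step $i\le d$, the reference policy is uniform and $\phi(s,a)=ae_i/(2d)$, so $\pi_\theta$ writes $g_i$ with probability $\sigma(dg_i\theta_i)$.

Given $g$, define the following affine functions of $\theta$:
$$u_i=\frac{1-g_i\theta_i}2,\qquad\bar u=\frac1d\sum_iu_i,\qquad\ell_i(\theta)=2-\bar u-9(1-u_i)-9\sum_{j<i}u_j.$$
For each $i\in[d]$ there follow $d$ checks, whose two tokens are *flag* and *pass*. At these checks, set
$$\pi_{\rm ref}(\text{flag})=\sigma(d\ell_i(0)),\qquad\phi(s,\text{flag})=\nabla\ell_i/d,\qquad\phi(s,\text{pass})=0.$$
Thus $\pi_\theta(\text{flag})=\sigma(d\ell_i(\theta))$. After the first flag, all features are zero. Since $\|\nabla\ell_i\|_\infty\le5$, we have $|\phi|\le1$ for $d\ge25$.

**Boundedness.** The guess contributes at most $1$ to $|A_\theta(\tau)|$, and the first flag contributes at most $5$. A pass before the first flag contributes
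$$-\beta\log(1+e^{d\ell_i(\theta)})+\beta\log(1+e^{d\ell_i(0)}).\tag{7}$$
Here $\ell_i(0)\le-3$ and $\ell_i(\theta)\le2$. At most one $\ell_i(\theta)$ is positive, because $\ell_i>0$ forces $u_i>7/9$, which makes all later ones negative. So the passes contribute at most $2+\log2$ in absolute value, and $|A_\theta(\tau)|\le9$.

Draw $\theta^\star$ uniformly from $\{\pm1\}^d$ and set $r=A_{\theta^\star}+9$.

**Sampled responses do not flag.** Fix any $\theta\in\Theta$. With probability at least $1-de^{-d/3}$, its guess has $g_i\theta_i\ge-1/3$ for all $i$. In that case every $u_i\le2/3$, so every $\ell_i(\theta)\le-1$. Its response therefore contains a flag with probability at most $de^{-d/3}+d^2e^{-d}$.

**Unflagged responses are uninformative.** Evaluate all quantities at $\theta^\star$. The guess contributes $c_0-\bar u$, where $c_0$ depends only on $d$.

If $g\ne\theta^\star$, the first wrong bit has $\ell_i=2-\bar u\ge1$, and every other bit has $\ell_i\le-7$. Sum (7) over the checks, using $0\le d^{-1}\log(1+e^{d\ell})-\ell_+\le e^{-d|\ell|}/d$. For an unflagged response with $g\ne\theta^\star$, the terms in $\bar u$ cancel, leaving
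$$|A_{\theta^\star}(\tau)-(c_0-2)|\le e^{-d}.$$

In the null run, the probability that some response flags or guesses $\theta^\star$ is at most $T(de^{-d/3}+d^2e^{-d}+2^{-d})=o(1)$. Until this happens, each real label is within total variation $e^{-d}$ of a fair coin. So the two runs can be coupled to agree with probability $1-o(1)$.

**The proposals are poor.** The optimal policy writes $g$ with probability at most $e^{-d^2\bar u}$, and any law of $g$ has entropy at most $d\log2$. By (2) and data processing,
$$\mathrm{Sub}(\hat\pi)\ge\mathbb E_{\hat\pi}\bar u-\frac{\log2}d=\frac12-\frac{\langle\mathbb E_{\hat\pi}g,\theta^\star\rangle}{2d}-\frac{\log2}d.$$
In the null run, Hoeffding's inequality shows that the inner product exceeds $d/3$ with probability at most $e^{-d/18}$. A union bound shows that all $T+1$ proposals have $\mathrm{Sub}\ge1/4$ with probability $1-o(1)$. The coupling transfers this to the real run, and averaging over $\theta^\star$ gives a fixed hard reward. ∎

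### D.2 A Chain of Cancellations

Fix parameters satisfying
$$N\ge2,\quad\beta\le\tfrac1{500},\quad0<\mu\le\tfrac1{20},\quad0<\lambda\le\tfrac12,\quad H\mu\lambda\le\tfrac12,\quad E:=HNe^{-\lambda/(2\beta)}\le\tfrac12,\quad d\ge\frac{40\log N}{\mu^2}.\tag{8}$$

There are unit vectors $u_1,\dots,u_N\in\mathbb R^d$ with $\langle u_i,u_j\rangle\in[\mu/3,\mu]$ for $i\ne j$. Indeed, Hoeffding's inequality and a union bound give normalized sign vectors $v_i\in\mathbb R^{d-1}$ with $|\langle v_i,v_j\rangle|\le\mu/3$. Take $u_i=(\sqrt{2\mu/3},\sqrt{1-2\mu/3}\,v_i)$.

The vocabulary is $\{0\}\cup[N]$. At every state, the reference policy gives each nonzero token probability $p=e^{-\lambda/\beta}$, and gives token $0$ probability $1-Np\ge1/2$.

Define the features recursively. At the root, put $x_b(s)=1/20$ for all $b\in[N]$. If $s$ is reached from $s^-$ by token $a$, put $x_b(s)=\langle u_b,\phi(s^-,a)\rangle$. Set $\phi(s,b)=0$ if $b=0$ or $b$ already occurs in $s$. Otherwise set
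$$\phi(s,b)=c(s,b)\,u_b,\qquad c(s,b)=\beta\log\Big(1+\frac{e^{x_b(s)/\beta}-1}p\Big)\in[0,\lambda+x_b(s)].$$
Once a token with zero feature is played, all later features are zero. Write $A_i$ for $A_{u_i}$, and let instance $i$ have reward $r_i=A_i+2$.

**Lemma D.1.**

1. At step $h$, we have $c(s,b)\le c_h:=\lambda/(1-\mu)+\mu^{h-1}/20\le3/5$.
2. If $\tau$ does not contain $i$, then $A_i(\tau)+\frac1{20}-\langle u_i,\phi(s_H,a_H)\rangle\in[-\beta E,0]$.
3. Every $\tau$ has $|A_i(\tau)|\le2$.
4. In instance $i$, a policy whose first token is $i$ with probability at most $1/2$ has $\mathrm{Sub}\ge1/50$.

*Proof.* Claim 1 follows by induction, since an unused token at step $h+1$ has $x_b\le\mu c_h$.

For claim 2, let $i$ be absent from $s$. By the choice of $c(s,i)$, the normalizer of $\pi_{u_i}(\cdot\mid s)$ is
$$Z_i(s)=e^{x_i(s)/\beta}+\sum_{b\in[N]\setminus\{i\},\ b\notin s}p\big(e^{c(s,b)\langle u_i,u_b\rangle/\beta}-1\big).$$
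Unused tokens satisfy $x_b\le3x_i$. So each summand lies between $0$ and $e^{(\mu\lambda+\mu x_b-\lambda)/\beta}\le e^{(x_i-\lambda/2)/\beta}$. Consequently,
$$0\le\beta\log Z_i(s)-x_i(s)\le\beta E/H.$$
Now $A_i(s_h,a_h)=\langle u_i,\phi(s_h,a_h)\rangle-\beta\log Z_i(s_h)$, and the first term equals $x_i(s_{h+1})$. The sum telescopes.

For claim 3, the case in which $\tau$ avoids $i$ follows from claim 2. Otherwise, the same telescoping bounds the sum through the first occurrence of $i$ by $1/20+3/5+\beta E$ in absolute value. At each later step $h$, all values $\langle u_i,\phi(s_h,\cdot)\rangle$ lie in $[0,\mu c_h]$, so $|A_i(s_h,a_h)|\le\mu c_h$. By (8), $\mu\sum_hc_h\le1$.

For claim 4, note that $Z_i\ge e^{1/(20\beta)}$ at the root. The tokens other than $i$ contribute at most $1+Ee^{\mu/(20\beta)}$ to this normalizer. So the optimal policy avoids $i$ with probability at most $2e^{-(1-\mu)/(20\beta)}$. Applying data processing in (2) to this event gives
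$$\mathrm{Sub}\ge\frac{1-\mu}{40}-\frac32\beta\log2\ge\frac1{50}.\qquad∎$$

### D.3 Proof of Theorem 2.1(b)

Take $\lambda=1/2$, $\mu=\min\{1/20,1/H\}$, $N=\lceil e^{1/(40\beta)}\rceil$ and $d=\lceil40\mu^{-2}\log N\rceil$. Then (8) holds for small $\beta$. Let $\Theta$ be the unit ball, and draw the instance $i$ uniformly from $[N]$.

For any $\theta\in\Theta$, at most one token $b$ has $\langle\theta,u_b\rangle>3/4$, because $|u_a+u_b|^2\le2.1<(3/2)^2$ for $a\ne b$. Call it the *favorite* of $\theta$. Every other nonzero token has
$$\pi_\theta(b\mid s)\le\frac{\pi_\theta(b\mid s)}{\pi_\theta(0\mid s)}\le2p\,e^{9/(20\beta)}=2e^{-1/(20\beta)}.$$
So in the null run, except with probability $2THNe^{-1/(20\beta)}=o(1)$, every sampled token is $0$ or the favorite of the policy that sampled it.

On this event, each segment contains at most one distinct nonzero token. A response with at most $H-1$ segments must then contain a zero or a repeated token, so its last feature vanishes.

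Also, except with probability $(TH+T+1)/N=o(1)$, no response in the null run contains $i$, and no proposal begins with $i$ with probability above $1/2$.

For responses that avoid $i$ and have a vanishing last feature, Lemma D.1 bounds all reward differences by $\beta E$. Since $T\beta E=o(1)$, the real and null runs can be coupled to agree with probability $1-o(1)$. Claim 4 of Lemma D.1 and averaging over $i$ finish the proof. ∎

### D.4 Proof of Theorem 3.2

Take $\Theta=\{u_1,\dots,u_N\}$, $\mu=\sqrt{40\log N/d}$, $\lambda=6\beta\log N$ and $H=\lceil\log N\rceil$. Then $E=H/N^2$, and (8) holds when $c$ is small enough.

We have $c_H\le2\lambda+20^{-H}\le3\lambda$ and $\beta E\le\beta/N\le\mu\lambda$. By Lemma D.1, any two responses avoiding $i$ satisfy
$$|r_i(\tau)-r_i(\tau')|\le\Delta:=4\mu\lambda,\qquad\Delta^2=23040\,\beta^2\log^3N/d.$$

Suppose that the learner uses $n\le\Delta^{-2}$ labels. Let $\mathcal E_i$ be the event that some labeled response contains $i$, or that the output begins with $i$ with probability above $1/2$. Under the null law $P_0$, we have $\sum_iP_0(\mathcal E_i)\le2nH+1\le N/8$. Fix $i$ with $P_0(\mathcal E_i)\le1/8$.

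Let $P_i$ be the law of the real run in instance $i$. Let $P_i'$ use the labels of instance $i$ on pairs avoiding $i$, and fair coins on all other pairs. The two laws agree on $\mathcal E_i^c$, so $P_i(\mathcal E_i)=P_i'(\mathcal E_i)$.

Since $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\sigma(x)))=\log\cosh(x/2)\le x^2/8$, the chain rule gives $\mathrm{KL}(P_0\|P_i')\le n\Delta^2/8\le1/8$. Pinsker's inequality yields $P_i(\mathcal E_i)\le1/8+1/4$. Outside $\mathcal E_i$, Lemma D.1 gives $\mathrm{Sub}\ge1/50$. ∎
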